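# A Short Analysis of k-Clustering with Fair Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-clustering with fair outliers, each color class has its own budget of points that may be discarded. Almanza, Epasto, Panconesi and Re reduced this problem to ordinary k-clustering with a density filter, FairClout. We give a short proof of their guarantee. For each color it uses a single number, the $2z$-th largest distance to the optimal centers, where $z$ is the budget of the color. Two counting arguments describe the filter in terms of this number, and one inequality relates it to the cost. The proof also lowers the budget violation from $3k+2$ to $2k+2$.

The published statement needs a small correction. For large exponents $p$, the search in FairClout starts too high and the claimed constant is false. We prove that constant for every $p\ge1$ once the first positive guess is divided by $2^p$. For k-median and k-means we also prove it for the unchanged algorithm.

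**Keywords:** clustering; outliers; fairness; bi-criteria approximation; order statistics.

## 1 Introduction

A few remote points can dominate the cost of a clustering, so robust formulations allow some points to be left out. When the data describe people from several groups, a single overall budget may be spent on one group. Almanza, Epasto, Panconesi and Re [1] therefore give each group, or *color*, its own budget. Their algorithm FairClout filters each color separately and passes the remaining points to any clustering algorithm.

Their main result (Theorems 5.1 and 5.2 of [1]) is that this loses a constant factor in the cost and a factor $3k+2$ in each budget. The second factor drops to 2 when the optimal clusters are large in every color.

Their proof measures distances against a radius computed from the optimal cost. It finds a point near each large cluster's center, shows that this point has many neighbors, and uses it to protect most of the cluster from removal. It then shows that all points with many neighbors are close to the centers. These steps take four separate arguments by contradiction against the optimal cost.

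We measure distances against an order statistic instead. For a color with budget $z$, let $\rho$ be the $2z$-th largest distance from a point of that color to the optimal centers. The filter looks for balls containing $2z$ points, and fewer than $2z$ points lie beyond distance $\rho$. Both halves of the analysis then follow by counting. No representative points are needed, and the guesses of the algorithm are never compared with the optimal cost. The whole proof is Appendix A.

Two further results are not needed for that proof. The first deals with an error in [1] concerning the first guess. The second applies the same radius to nearest-neighbor ranking, where it shortens and extends a recent analysis of Jiang and Zhou [7].

*Road map.* Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the algorithm and the main theorems. Section 5 treats the first guess, Section 6 treats ranking, and Section 7 concludes. The proofs are in the appendices and use no external results.

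## 2 Related Work

*Clustering with outliers.* The problem was introduced by Charikar et al. [4], whose k-center algorithm already counts points in balls. The filter studied here is due to Im et al. [6], who consider k-means with one color and a known optimal cost. The observation that a ball with $2z$ points must contain many inliers is theirs. Part (ii) of our lemma is a version of it.

*Fair outlier removal.* Per-color budgets were studied for k-center by Bandyapadhyay et al. [2], and for finite $p$ in [1]. Dabas, Khuller and Rivkin [5] reduce the k-median case to clustering with penalties. Their factors depend on the number of colors rather than on $k$, so their result does not imply that of [1].

*Nearest-neighbor ranking.* Ramaswamy et al. [8] rank outliers by the distance to their $K$-th nearest neighbor. Jiang and Zhou [7] show that, with $K=2z$, removing the top $z$ points loses a factor 9 for k-means. They consider one color and assume that every optimal cluster has at least $3z$ points. This is the closest later analysis that we know. It combines two lower bounds on the optimum through an optimization in three cases, and does not cover small clusters. They also treat other size thresholds and a refined score, which we do not.

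*Order statistics.* Thresholding at the $\ell$-th largest optimal distance is a familiar device in ordered k-median; see Byrka et al. [3]. Our contribution is to match that rank to the threshold of the filter.

## 3 Preliminaries

Let $X$ be a finite set of points in a metric space, partitioned into color classes $X_a$, $a\in\mathcal A$, of sizes $n_a$. We are given $k\ge1$, an exponent $p\ge1$, and integer budgets $\boldsymbol z=(z_a)$ with $0\le z_a\le n_a$. Centers come from a fixed set of candidates, such as $X$ or the ambient space. Write
$$B_a(x,r)=\{y\in X_a: d(x,y)\le r\},\qquad \operatorname{cost}(S,C)=\sum_{x\in S}d(x,C)^p .$$

For a set $C$ of $k$ centers, the *outliers* of color $a$ are the $z_a$ points of $X_a$ farthest from $C$, with ties broken arbitrarily. The other points are *inliers*, and their total cost is $f_{\boldsymbol z}(C)$. Assigning each inlier to a nearest center gives the $k$ *clusters*.

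Fix a minimizer $C^*$ of $f_{\boldsymbol z}$. Let $OPT$ be its value and $OPT_a$ the contribution of color $a$. A set $C$ is *$(\gamma,\beta)$-approximate* if $f_{\beta\boldsymbol z}(C)\le\gamma\,OPT$. If $\beta z_a\ge n_a$, the whole class is discarded.

We are also given an $\alpha$-approximation algorithm $A$ for clustering without outliers, over the same candidates. As in [1], the property used is
$$\operatorname{cost}(S,A(S,k))\le\alpha\operatorname{cost}(S,C^*)\qquad\text{for } S\subseteq X .$$

## 4 FairClout and Its Guarantees

### 4.1 The algorithm

Fix a color $a$, an integer $\beta\ge2$ and a radius $r\ge0$.

- A point $x\in X_a$ is *heavy* if $|B_a(x,r)|\ge2z_a$.
- A point $x\in X_a$ is *kept* if $B_a(x,r)$ contains a heavy point. In particular, heavy points are kept.
- The radius $r$ is *accepted* if all but at most $\beta z_a$ points of $X_a$ are kept, and *rejected* otherwise.

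**Algorithm 1** (FairClout [1]), with parameters $\beta$ and $\epsilon>0$.

1. For each color $a$, try the guesses $\theta=0,\ \theta_a^0,\ (1+\epsilon)\theta_a^0,\ (1+\epsilon)^2\theta_a^0,\dots$ until the radius $r=2(\theta/z_a)^{1/p}$ is accepted. Let $K_a$ be the set of points kept at that radius. If $z_a=0$, simply set $K_a=X_a$.
2. Return $C=A(K,k)$, where $K=\bigcup_aK_a$.

Let $\delta_a$ be the least distance between two distinct points of $X_a$. We take $\theta_a^0=(\delta_a/2)^p$, and any smaller positive value also works. The value printed in [1] is $\delta_a^p$ (see Section 5). The change adds at most $\lceil p/\log_2(1+\epsilon)\rceil+1$ guesses per color.

### 4.2 Theoretical guarantees

Put
$$\lambda=(1+\epsilon)^{1/p},\qquad \Gamma=1+(1+4\lambda)^p .$$
The constant $\Gamma$ is the one claimed in [1].

**Theorem 4.1.** *For every integer $\beta\ge2k+2$, and in particular for $\beta=3k+2$, the output of FairClout is $(\Gamma\alpha,\beta)$-approximate.*

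**Theorem 4.2.** *Suppose that, in some optimal solution, each cluster has at least $3z_a$ points of each color $a$. Then the output of FairClout with $\beta=2$ is $(\Gamma\alpha,2)$-approximate.*

Appendix A proves the two theorems together.

## 5 The First Guess

The derivation in [1] assumes that a positive $OPT_a$ is at least $\delta_a^p$. This can fail, because an optimal center need not belong to $X_a$. The next two results, proved in Appendix B, describe the consequences.

**Theorem 5.1.** *Let $\theta_a^0=\delta_a^p$, as printed in [1]. Theorems 4.1 and 4.2 still hold if every color satisfies $z_a\le1$ or $(2k+1)z_a-k\ge2^p$. This covers all instances with $p\le2$. With no such condition, they hold with $\max\{\Gamma,1+9^p\}$ in place of $\Gamma$.*

**Theorem 5.2.** *Let $\theta_a^0=\delta_a^p$, $p=50$ and $\epsilon\le1$. There is an instance satisfying the hypothesis of Theorem 4.2 on which FairClout, with an exact algorithm $A$, is not $(\Gamma,\beta)$-approximate for either $\beta=2$ or $\beta=3k+2$.*

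Some correction is therefore necessary to obtain the constant $\Gamma$ for all $p$.

## 6 Outlier Removal without Guesses

For $x\in X_a$, let $R(x)$ be the least radius at which $x$ is heavy. The *ranking rule* of [7, 8], applied to each color, discards the $\beta z_a$ points with the largest $R$ and runs $A$ on the rest. If $n_a\le\beta z_a$, it discards the whole class.

**Theorem 6.1.** *With $\beta=2k+2$, the ranking rule is $((1+3^p)\alpha,\,2k+2)$-approximate. Under the hypothesis of Theorem 4.2 and with $\beta=1$, it is $(3^p\alpha,1)$-approximate.*

For one color and $p=2$, the second statement is the factor 9 of Jiang and Zhou [7]. The proof is in Appendix C.

## 7 Conclusions

FairClout can be analyzed as a procedure for k-center with outliers. If $k$ balls of radius $\rho$ miss fewer than $2z_a$ points of color $a$, then every point of that color that it keeps lies within $(1+4\lambda)\rho$ of their centers. The guarantee for each $p$ follows from this by one inequality. We have not tried to optimize the constants.

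## A FairClout: Analysis

For Theorem 4.2, take $C^*$ to be the optimal solution in its hypothesis. We show that every color satisfies
$$\operatorname{cost}(K_a,C^*)\le\Gamma\cdot OPT_a. \tag{1}$$

Fix $a$ and write $z=z_a$. If $z=0$, the left side equals $OPT_a$. If $n_a<2z$, radius 0 is accepted and nothing is kept. So assume $z\ge1$ and $n_a\ge2z$.

List $X_a$ by nonincreasing distance to $C^*$, with the $z$ outliers first. **Let $\rho$ be the distance of the $2z$-th point to $C^*$**, and call $x\in X_a$ *far* if $d(x,C^*)>\rho$. Then fewer than $2z$ points are far, and fewer than $z$ inliers are far. The points in positions $z+1,\dots,2z$ are inliers, so
$$z\rho^p\le OPT_a. \tag{2}$$

**Lemma A.1.** *In the setting of either theorem:*

*(i) At any radius $r\ge2\rho$, fewer than $\beta z$ points of $X_a$ are not heavy. Hence $r$ is accepted.*

*(ii) At any radius $r$, every kept point $x$ satisfies $d(x,C^*)\le2r+\rho$.*

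*Proof.* (i) The far points and the $k$ balls $B_a(c,\rho)$, $c\in C^*$, cover $X_a$. Each ball has diameter at most $r$, so if it has at least $2z$ points, they are all heavy. The non-heavy points are thus covered by the set of far points and the remaining balls. These are at most $k+1$ sets, each with fewer than $2z$ points.

In the setting of Theorem 4.2, each cluster has at least $3z$ inliers of color $a$, and fewer than $z$ of them are far. So every ball has at least $2z$ points, and only the set of far points remains.

(ii) Take a heavy point $y$ within distance $r$ of $x$. The ball $B_a(y,r)$ has at least $2z$ points, so one of them, $w$, is not far. Then $d(x,C^*)\le d(x,y)+d(y,w)+d(w,C^*)\le 2r+\rho$. ∎

*Proof of Theorems 4.1 and 4.2.* The radii tried are $0,r_0,\lambda r_0,\lambda^2r_0,\dots$, where $0<r_0\le\delta_a$. By (i) the search stops, say at $r$.

If $r>0$, then $r/\lambda$ is a rejected radius. Indeed, either it is the previous radius tried, or it is less than $\delta_a$ and gives the same balls around points of $X_a$ as radius 0. So (i) yields $r\le2\lambda\rho$, which is also true if $r=0$.

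By (ii), every point of $K_a$ is within $(1+4\lambda)\rho$ of $C^*$. The inliers in $K_a$ cost at most $OPT_a$, and $K_a$ has at most $z$ other points. Hence
$$\operatorname{cost}(K_a,C^*)\le OPT_a+z(1+4\lambda)^p\rho^p ,$$
and (2) gives (1). Finally, $K$ omits at most $\beta z_a$ points of each color $a$, so summing (1) gives
$$f_{\beta\boldsymbol z}(C)\le\operatorname{cost}(K,C)\le\alpha\operatorname{cost}(K,C^*)\le\alpha\,\Gamma\cdot OPT.\qquad∎$$

## B The First Guess: Analysis

*Proof of Theorem 5.1.* We keep the notation and the reductions of Appendix A. Lemma A.1 does not depend on $\theta_a^0$. The rest of the proof is unchanged unless the search stops at the first positive radius, which is now $r=2\delta_a/z^{1/p}$.

In that case radius 0 is rejected, and so is every radius below $\delta_a$. Part (i) gives $\delta_a\le2\rho$, so $r\le4\rho$. By (ii), kept points are within $9\rho$ of $C^*$. This proves the last assertion.

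For the first assertion, put $\sigma=(OPT_a/z)^{1/p}$, so that $\rho\le\sigma$ by (2). It suffices to show that kept points are within $5\sigma$ of $C^*$, since this gives (1).

Suppose $z=1$. A kept point is either heavy or has another point in its ball, which also makes it heavy. Its own ball therefore contains a point that is not far, and its distance to $C^*$ is at most $r+\rho\le5\rho$.

Suppose $(2k+1)z-k\ge2^p$. There are at least $(2k+1)z$ inliers of color $a$. For Theorem 4.1 this holds because a rejection forces $n_a>\beta z$. For Theorem 4.2 it holds because there are at least $3kz$ of them. Each center has at most one point of $X_a$ at distance less than $\delta_a/2$. Hence
$$OPT_a\ge\big((2k+1)z-k\big)(\delta_a/2)^p\ge\delta_a^p .$$
Thus $r\le2\sigma$, and (ii) gives the bound $5\sigma$.

Finally, if $z\ge2$ and $p\le2$, then $(2k+1)z-k\ge3k+2>2^p$. ∎

*Proof of Theorem 5.2.* Take a star with a blue hub $o$, three blue leaves and thirteen red leaves $u_1,\dots,u_{13}$, with all edges of length 2. Add red vertices $h$ and $x$, and edges $u_1h$, $u_2h$, $hx$ of length 7. Let $X$ be these 19 vertices with the shortest-path metric, and let every vertex be a candidate center. Set $k=1$, $z_{\rm red}=2$ and $z_{\rm blue}=1$.

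The single cluster of any solution has 13 red and 3 blue points, so the hypothesis of Theorem 4.2 holds. The center $o$ shows that $OPT\le15\cdot2^p$.

Let $\beta\in\{2,5\}$. At radius 0, none of the 15 red points is kept, so this radius is rejected. Since $\delta_{\rm red}=4$, the next radius is $8\cdot2^{-1/50}>7$. There the red leaves are heavy, and so is $h$, whose ball contains $h,x,u_1,u_2$. All red points are therefore kept.

Whichever blue points are kept, the center $h$ costs at most $18\cdot11^p<14^p$ on $K$. Every other center is at distance at least 14 from $x$ or from $u_1$. So $A$ returns $h$.

The eleven leaves $u_3,\dots,u_{13}$ are at distance 11 from $h$, and at most ten red points can be discarded. Since $1.1^{50}>105$,
$$\frac{f_{\beta\boldsymbol z}(\{h\})}{OPT}\ge\frac{11^p}{15\cdot2^p}>7\cdot5^p .$$
However, $\Gamma\le1+(5\lambda)^p\le1+2\cdot5^p$. ∎

## C The Ranking Rule: Analysis

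*Proof of Theorem 6.1.* As in Appendix A, it suffices to bound the cost, with respect to $C^*$, of the retained points of one color. We may assume $z\ge1$ and $n_a\ge2z$, and we define $\rho$ as before. For every $x\in X_a$, the ball $B_a(x,R(x))$ contains a point that is not far. Hence
$$d(x,C^*)\le R(x)+\rho. \tag{3}$$

Let $\beta=2k+2$. By Lemma A.1(i), fewer than $\beta z$ points have $R>2\rho$, so all such points are discarded. By (3), the retained points are within $3\rho$ of $C^*$. By (2), they cost at most $OPT_a+z(3\rho)^p\le(1+3^p)OPT_a$.

Now let $\beta=1$ and assume the hypothesis of Theorem 4.2. As shown in the proof of Lemma A.1(i), every ball $B_a(c,\rho)$, $c\in C^*$, has at least $2z$ points. So $R(y)\le d(y,C^*)+\rho$ for all $y\in X_a$. If $x$ is retained and $y$ is discarded, then $R(x)\le R(y)$, and (3) gives
$$d(x,C^*)\le d(y,C^*)+2\rho .$$

As in [7], the retained outliers and the discarded inliers are equal in number, so we can pair them. Up to order, the vector of retained distances is then obtained from the vector of inlier distances by changing at most $z$ entries, none of which grows by more than $2\rho$. By Minkowski's inequality and (2), its $\ell_p$ norm is at most
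$$OPT_a^{1/p}+2\rho z^{1/p}\le3\,OPT_a^{1/p}.\qquad∎$$
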